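# The Price of Truncating LSTD

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares temporal difference learning (LSTD) comes with a basic guarantee: on-policy, its squared value error is at most $1/(1-\gamma^2)$ times that of the best fit to the features. Truncated LSTD saves memory by inverting only the $r$ largest singular values of the LSTD matrix. In this work, we ask whether the guarantee survives truncation. We show that it does, with factor $2/(1-\gamma^2)$ relative to the retained subspace, for all features and all ranks. The constant 2 is optimal, and examples with at most four features match the whole factor up to an additive 6. The bound extends to eligibility traces, to a single trajectory, and to incrementally maintained approximations of the matrix. It depends on keeping the largest singular values: for arbitrary sets of $r$ singular triplets, the worst-case factor has exact order $r^{(4/\pi)\arcsin\gamma}$.

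## 1 Introduction

A value function rarely lies in the span of the chosen features. Temporal difference methods remain useful because, on-policy, they inflate the unavoidable error by a factor that depends only on the discount and trace parameters [Tsitsiklis and Van Roy, 1997]. Later work computed the factor of a given projection method on a given problem [Yu and Bertsekas, 2010; Scherrer, 2010] and studied the optimality of LSTD in this respect [Mou et al., 2020; Amortila et al., 2023].

With many features, the LSTD system must be compressed. Random projection [Ghavamzadeh et al., 2010] runs LSTD on fewer features, so the classical argument still applies. The t-LSTD algorithm of Gehring et al. [2016] instead truncates the singular value decomposition (SVD) of the LSTD matrix. This matrix is not symmetric, so the retained unknowns and the retained equations correspond to different subspaces, and the classical argument fails. Gehring et al. bound the Euclidean error in the weights under a discrete Picard condition, with a bias term proportional to the number of discarded dimensions. Subsequent work interpreted t-LSTD as a one-sided sketch [Pan et al., 2017a] and used the truncated matrix as a preconditioner [Pan et al., 2017b]. For symmetric Gram matrices, truncation is known to be safe in the function norm [Adcock and Huybrechs, 2019]. For the LSTD matrix, we know of no earlier result showing that the worst-case factor is even finite.

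In this work, we determine that factor up to an additive constant. First, we prove that truncation at most doubles the classical bound, using a sharp inequality for truncated inverses of matrices with positive semidefinite symmetric part. Second, we derive a single-trajectory guarantee for incremental implementations. Finally, we construct domains showing that the doubling occurs, and find the exact growth rate when other singular triplets are kept.

## 2 Problem formulation

A fixed policy $\pi$ induces a finite Markov chain with transition matrix $P$. The diagonal matrix $D$ holds a stationary distribution, which we take to be positive, and $\|f\|_D^2=f^\top Df$. Let $V^\pi$ be the value function for discount $\gamma\in[0,1)$, and let the rows of $X$ be feature vectors in $\mathbb R^d$. The features may be linearly dependent. For $\lambda\in[0,1]$, the LSTD($\lambda$) system is $Aw=b$, where
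$$A=X^\top DLX,\qquad b=X^\top DLV^\pi,\qquad L=(I-\gamma\lambda P)^{-1}(I-\gamma P).$$

Our bounds depend on two parameters,
$$\rho=\frac{\gamma(1-\lambda)}{1-\gamma^2\lambda},\qquad h=\frac{1-\gamma\lambda}{1-\gamma}.$$
We have $\rho\le\gamma$, with equality at $\lambda=0$. Multiplying out gives
$$L=c(I-\rho T),\qquad T=(P-\gamma\lambda I)(I-\gamma\lambda P)^{-1},\qquad c=\frac{1-\gamma^2\lambda}{1-\gamma^2\lambda^2},\tag{1}$$
with $c(1-\rho)=1/h$ and $c(1+\rho)\le2$. The operator $T$ is non-expansive, because $P$ is and
$$\|(I-\gamma\lambda P)f\|_D^2-\|(P-\gamma\lambda I)f\|_D^2=(1-\gamma^2\lambda^2)\big(\|f\|_D^2-\|Pf\|_D^2\big).$$
Applied to (1), the classical argument shows that $w^*=A^\dagger b$ satisfies
$$\|V^\pi-Xw^*\|_D^2\le\frac1{1-\rho^2}\min_w\|V^\pi-Xw\|_D^2.\tag{2}$$

Now fix any SVD $A=\sum_i\sigma_iu_iv_i^\top$, with $\sigma_1\ge\dots\ge\sigma_d$ and $\sigma_{d+1}=0$. For a set $\mathcal I$ of indices of positive singular values, put
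$$A_{\mathcal I}=\sum_{i\in\mathcal I}\sigma_iu_iv_i^\top,\qquad w_{\mathcal I}=A_{\mathcal I}^\dagger b,\qquad \mathcal V_{\mathcal I}=\operatorname{span}\{v_i:i\in\mathcal I\}.$$
The *approximation factor* $K_{\mathcal I}$ is the smallest constant such that, for every reward function,
$$\|V^\pi-Xw_{\mathcal I}\|_D^2\le K_{\mathcal I}\min_{w\in\mathcal V_{\mathcal I}}\|V^\pi-Xw\|_D^2.$$
The map $\Pi_{\mathcal I}:V^\pi\mapsto Xw_{\mathcal I}$ is a projection onto $X\mathcal V_{\mathcal I}$, and every vector is the value function of some reward. Hence $K_{\mathcal I}=\|I-\Pi_{\mathcal I}\|_D^2$, as in Scherrer [2010]. A subscript $r$ stands for $\mathcal I=\{1,\dots,r\}$, so $w_r$ is the t-LSTD solution. Norms without subscripts are Euclidean or spectral.

## 3 Characterizing the cost of truncation

The t-LSTD solution is the Euclidean projection of $w^*$ onto $\mathcal V_r$. Projections in weight space can be arbitrarily harmful in value space. For example, take $X=\operatorname{diag}(1,\varepsilon)$ and $w^*=(0,1)$. Projecting onto the direction $(1,1)$ changes the values from $(0,\varepsilon)$ to $(1/2,\varepsilon/2)$. Any uniform bound must therefore use a property specific to leading singular vectors.

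**Theorem 1 (Truncation at most doubles the classical bound).** *For every chain, every feature matrix and every $1\le r\le\operatorname{rank}(A)$, the following hold.*

*(a) The approximation factor satisfies*
$$K_r\le\frac{2}{1-\rho^2}.$$

*(b) For every $w\in\mathbb R^d$, with $w_\perp$ its component orthogonal to $\mathcal V_r$,*
$$\|V^\pi-Xw_r\|_D\le\sqrt{\frac2{1-\rho^2}}\,\|V^\pi-Xw\|_D+\sqrt{h\,\sigma_{r+1}}\,\|w_\perp\|.$$

*(c) If $\tilde\rho=\rho\big(1+2\sqrt{\sigma_{r+1}/\sigma_r}\big)$ is less than 1, then $K_r\le1/(1-\tilde\rho^2)$.*

The proof is in Appendix A. Its main ingredient is the matrix inequality
$$A+A^\top\succeq BB^\top\quad\Longrightarrow\quad\|I-B^\top A_r^\dagger B\|\le\sqrt2.\tag{3}$$
With the resolvent $(A+\sigma_rI)^{-1}$ in place of $A_r^\dagger$, the norm is at most 1, with an explicit amount of slack. An exact identity shows that the same slack controls the difference between the resolvent and the truncated inverse. Optimizing over the slack gives $\sqrt2$.

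**Remark 1:** Part (b) needs no Picard condition and no assumed decay of the spectrum. If feature vectors have norm at most 1, then $A$ has nuclear norm at most 2, so $\sigma_{r+1}\le2/(r+1)$. The last term is then at most $\sqrt{2h/(r+1)}\,\|w\|$ in any dimension. The form of (b) follows the symmetric bound of Adcock and Huybrechs [2019].

**Remark 2:** Part (c) says when truncation costs almost nothing. The bound tends to the classical one as $\sigma_{r+1}/\sigma_r\to0$. It also tends to 1 as $\lambda\to1$, uniformly over features and ranks.

## 4 Guarantees for incremental low-rank LSTD($\lambda$)

An incremental algorithm sees one trajectory and stores only an approximation of the empirical matrix. Inequality (3) is robust enough to handle both changes.

Consider a trajectory $s_0,\dots,s_t$ from any initial state, with features $x_k$, rewards $R_{k+1}$ and traces $z_k=\gamma\lambda z_{k-1}+x_k$, where $z_{-1}=0$. Define
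$$A_t=\frac1t\sum_{k<t}(z_k-\gamma z_{k-1})x_k^\top,\qquad b_t=\frac1t\sum_{k<t}z_kR_{k+1},\qquad\|f\|_t^2=\frac1t\sum_{k<t}f(s_k)^2.$$
This $A_t$ is the usual estimate with the final feature vector $x_t$ set to zero, the pathwise convention of Lazaric et al. [2012]. Write $H_t=(A_t+A_t^\top)/2$ and $V_{\max}=\max_s|V^\pi(s)|$.

**Assumption 1:** Given the history up to $s_k$, the error $\xi_k=R_{k+1}+\gamma V^\pi(s_{k+1})-V^\pi(s_k)$ is $\varsigma$-sub-Gaussian.

These errors have conditional mean zero, so any bound on $|\xi_k|$ is a valid $\varsigma$.

**Theorem 2 (One trajectory and an approximate matrix).** *Fix $t\ge1$, $\tau_0>0$ and $\delta\in(0,1)$, and let $d_0=\log\det(I+H_t/\tau_0)$. Under Assumption 1, the following holds with probability at least $1-\delta$, simultaneously for all $\tau\ge\tau_0$, $\eta\in[0,1)$ and $\hat A$ with $\|\hat A-A_t\|\le\eta\tau$. If $\hat w$ is obtained from $\hat Aw=b_t$ by inverting the singular values that are at least $\tau$, then*
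$$(1-\eta)\|V^\pi-X\hat w\|_t\le\min_w\left\{\sqrt{\frac2{1-\rho^2}}\,\|V^\pi-Xw\|_t+\sqrt{h\tau}\,\|w\|\right\}+\frac{2\big(V_{\max}+\varsigma\sqrt{d_0+2\log(1/\delta)}\big)}{(1-\gamma)\sqrt t}.$$

The proof, in Appendix B, applies the argument of Theorem 1 with the time shift in place of $P$.

Algorithm 1 supplies $\hat A$ in $O(dr)$ memory, for $r<d$, using the thin SVD updates of Brand [2006]. The *truncate* option is the rule of Gehring et al. [2016]. The *shrink* option is the rule behind frequent and co-occurring directions [Liberty, 2013; Mroueh et al., 2017].

> **Algorithm 1: Incremental t-LSTD($\lambda$) with an error certificate**
>
> Set $S\gets0$ and $\Delta\gets0$. For $k=0,\dots,t-1$:
>
> 1. Update the thin SVD of $S\gets S+(z_k-\gamma z_{k-1})x_k^\top$, and accumulate $b_t$.
> 2. Let $s=\sigma_{r+1}(S)$, and set $\Delta\gets\Delta+s$.
> 3. Either drop singular triplet $r+1$ (*truncate*), or subtract $s$ from each of the first $r+1$ singular values (*shrink*).
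>
> Return $\hat A=S/t$.

Step 3 changes $S$ by $s$ in spectral norm, so $\|\hat A-A_t\|\le\Delta/t$. Theorem 2 therefore applies to either option, with $\eta=1/2$ and the observable threshold $\tau=\max(\tau_0,2\Delta/t)$.

With shrinking, the threshold can be fixed in advance. If $\|x_k\|\le1$, then $z_k-\gamma z_{k-1}=x_k-\gamma(1-\lambda)z_{k-1}$ has norm at most 2. Step 1 thus raises the nuclear norm by at most 2, and step 3 lowers it by $(r+1)s$. So $\Delta/t\le2/(r+1)$, and we may take $\tau=\tau_0=4/(r+1)$. This choice gives $d_0\le\operatorname{tr}(H_t)/\tau_0\le(r+1)/2$.

**Remark 3:** Gehring et al. [2016] list a finite-sample bound for t-LSTD($\lambda$) as future work. Theorem 2 gives one on the visited states, with no mixing time, spectral gap or smallest eigenvalue. Stationary-norm bounds are available for untruncated LSTD($\lambda$) under mixing and eigenvalue conditions [Tagorti and Scherrer, 2015], and for ridge-regularized kernel LSTD with independent transitions [Duan et al., 2021].

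## 5 Worst-case domains

We test the bounds on explicit constructions. All of them are deterministic cycles on which $A$ has distinct singular values. In this section $\gamma>0$ and $\lambda<1$, so $\rho>0$.

**Keeping the leading triplets.** Inequality (3) is already tight in two dimensions. Let $A$ be the rotation by $\pi/4$, let $B=2^{1/4}I$, and retain $v_1=e_1$. Then $I-B^\top A_1^\dagger B$ has rows $(0,-1)$ and $(0,1)$, and its norm is $\sqrt2$. Placing this rotation between one much larger and one much smaller singular value turns it into a value error.

**Theorem 3 (The constant 2 is optimal).** *For fixed $\gamma$ and $\lambda$, the supremum $K^*$ of $K_r$ over all chains, features and ranks satisfies*
$$\frac2{1-\rho^2}-6\;\le\;K^*\;\le\;\frac2{1-\rho^2}.$$
*The lower bound holds already with $d\le4$ and $r\le2$.*

The proof is in Appendix C. At $\gamma=0.99$ and $\lambda=0$, the LSTD factor never exceeds $50.3$. The construction and Theorem 1 place $K^*$ between $97.1$ and $100.6$.

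**Keeping other triplets.** The mean form of the incremental truncation rule replaces $\hat A$ by the rank-$r$ truncation of $(1-\beta)\hat A+\beta A$. Every $A_{\mathcal I}$ with $|\mathcal I|=r$ is a fixed point of this rule once $\beta\sigma_1<\min_{i\in\mathcal I}\sigma_i$. These fixed points do not share a rank-free guarantee.

**Theorem 4 (Arbitrary triplets).** *There are constants $c_\rho,C_\rho>0$, depending only on $\rho$, such that for every $r\ge1$,*
$$c_\rho\,r^{\frac4\pi\arcsin\rho}\;\le\;\sup K_{\mathcal I}\;\le\;C_\rho\,r^{\frac4\pi\arcsin\rho},$$
*where the supremum is over all chains, features and sets with $|\mathcal I|=r$.*

The proof is in Appendix D. The lower bound uses $d=2r$ and keeps every second triplet. In the upper bound, $r$ can be replaced by the number of intervals $[4^j,4^{j+1})$ that contain a retained singular value. Large factors thus require retained singular values on many scales.

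## 6 Discussion and conclusion

The approximation guarantee of LSTD survives SVD truncation, and the price is a factor of two in squared error. No assumption on conditioning, dimension or smoothness is involved. With a thresholded inverse, the guarantee also extends to algorithms that use $O(dr)$ memory.

Three points are not settled here. Theorem 3 leaves an additive gap of at most 6 in $K^*$. Theorem 2 measures error along the trajectory, and a stationary-norm version would need a further generalization argument. Finally, Theorem 4 describes fixed points of the mean update, and we do not claim that the sampled algorithm converges to the bad ones.

## A Proof of Theorem 1

We change coordinates by $f\mapsto D^{1/2}f$, so that the value norm is Euclidean. Then $A=X^\top LX$ and $\Pi_{\mathcal I}=XA_{\mathcal I}^\dagger X^\top L$, with $L=c(I-\rho T)$ and $\|T\|\le1$. This appendix uses nothing else about $L$.

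Since $L+L^\top\succeq(2/h)I$ and $LL^\top\preceq c(L+L^\top)$, every real $x$ satisfies
$$\|Xx\|^2\le h\,x^\top Ax,\qquad\|L^\top Xx\|^2\le2c\,x^\top Ax.\tag{4}$$
In particular, $\ker A=\ker A^\top=\ker X$.

Let $\theta=\arcsin\rho$, and let $\mathcal S$ be the closed sector $|\arg\zeta|\le\theta$. It is a convex cone containing every disc with center $a\ge0$ and radius $\rho a$. Hence $x^*Ax\in\mathcal S$ for all complex $x$.

The first lemma is a robust form of (3).

**Lemma 1.** *Let $\hat A$ be a real square matrix and $\tau>0$. Let $\hat A_r$ be an SVD truncation whose retained singular values are at least $\tau$ and whose discarded ones are at most $\tau$. Put $G=\hat A_r^\dagger$. If $\hat A+\hat A^\top\succeq BB^\top-2\eta\tau I$ with $0\le\eta<1$, then*
$$\|I-B^\top GB\|\le\frac{\sqrt2}{1-\eta}.$$

*Proof.* Dividing $\hat A$ by $\tau$ and $B$ by $\sqrt\tau$, we may take $\tau=1$. The symmetric part of $\hat A+I$ is positive definite, so $\Psi=(\hat A+I)^{-1}$ exists. Let $Q_v=G\hat A$ and $Q_u=\hat AG$ be the orthogonal projections onto the retained right and left singular subspaces. Since $(\hat A+I)G(\hat A+I)=\hat A_r+Q_u+Q_v+G$, we have
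$$G=\Psi+\Psi E\Psi,\qquad E=(Q_u+Q_v-I)+G-(\hat A-\hat A_r).\tag{5}$$

We first show $\|E\|\le1+\sqrt2$. Put $\Gamma=Q_u+Q_v-I$ and $\Xi=Q_v-Q_u$. Expanding gives the classical two-projection identity $\Gamma^2+\Xi^2=I$ [Davis, 1958]. Hence $\|\Gamma x\|+\|\Xi x\|\le\sqrt2$ for every unit vector $x$. For unit vectors $x,y$,
$$\begin{aligned}
|y^\top Gx|+|y^\top(\hat A-\hat A_r)x|&\le\|Q_vy\|\|Q_ux\|+\|(I-Q_u)y\|\|(I-Q_v)x\|\\
&\le1+\tfrac12y^\top\Xi y-\tfrac12x^\top\Xi x\\
&\le1+\tfrac12\big(\|\Xi x\|+\|\Xi y\|\big).
\end{aligned}$$
The second line applies $ab\le(a^2+b^2)/2$ to both products. Adding $|y^\top\Gamma x|\le\frac12(\|\Gamma x\|+\|\Gamma y\|)$ proves the claim.

Now let $f,g$ be unit vectors, and set
$$\Theta=I-B^\top\Psi B,\qquad x=\Psi Bf,\qquad y=\Psi^\top Bg.$$
Because $\Theta f=f-B^\top x$ and $Bf=(\hat A+I)x$,
$$\|\Theta f\|^2=1-2\|x\|^2-x^\top(\hat A+\hat A^\top-BB^\top)x\le1-2(1-\eta)\|x\|^2.$$
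In the same way, $\|\Theta^\top g\|^2\le1-2(1-\eta)\|y\|^2$. The number $s=|g^\top\Theta f|$ is at most both $\|\Theta f\|$ and $\|\Theta^\top g\|$, so
$$\|x\|\|y\|\le\frac{1-s^2}{2(1-\eta)}.$$
By (5),
$$|g^\top(I-B^\top GB)f|=|g^\top\Theta f-y^\top Ex|\le\frac1{1-\eta}\left[s+\frac{1+\sqrt2}2(1-s^2)\right].$$
The bracket is largest at $s=\sqrt2-1$, where it equals $\sqrt2$. ∎

**Lemma 2.** *Suppose $\|\hat A-A\|\le\eta\tau$ with $0\le\eta<1$, and let $G$ be a truncated inverse of $\hat A$ as in Lemma 1. Then*
$$\|I-XGX^\top L\|\le\frac1{1-\eta}\sqrt{\frac2{1-\rho^2}},\tag{6}$$
*and for all $f$ and $w$,*
$$(1-\eta)\|f-XGX^\top Lf\|\le\sqrt{\frac2{1-\rho^2}}\,\|f-Xw\|+\sqrt{h\tau}\,\|w\|.\tag{7}$$

*Proof.* Put $a=\sqrt{1-\rho^2}$, and form the block row $J=\sqrt c\,[\,aI,\ \rho I-T\,]$. Then
$$JJ^\top=c\big(I+TT^\top-\rho(T+T^\top)\big)\preceq L+L^\top,$$
so Lemma 1 applies with $B=X^\top J$. For unit vectors $f,g$, the stacked vectors $p=(g,0)$ and $q=(af,\rho f)$ also have unit norm. They satisfy $Jp=a\sqrt c\,g$ and $Jq=Lf/\sqrt c$. Therefore
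$$p^\top(I-B^\top GB)q=a\,g^\top(I-XGX^\top L)f,$$
which proves (6).

For (7), write
$$f-XGX^\top Lf=(I-XGX^\top L)(f-Xw)+Xu,\qquad u=(I-Q_v)w+G(\hat A-A)w.\tag{8}$$
The two summands of $u$ are orthogonal, and so are their images under $\hat A$. Hence $\|u\|^2\le(1+\eta^2)\|w\|^2$ and $\|\hat Au\|^2\le\tau^2(1+\eta^2)\|w\|^2$. It follows that
$$u^\top Au\le\|u\|\|\hat Au\|+\eta\tau\|u\|^2\le\tau(1+\eta)(1+\eta^2)\|w\|^2\le\frac{\tau\|w\|^2}{1-\eta}.$$
Combining this with (4), (6) and (8) gives (7). ∎

**Parts (a) and (b).** Take $\hat A=A$, $\eta=0$ and $\tau=\sigma_r$. Then (6) is part (a). In (8) we have $u=w_\perp$, so $u^\top Au\le\sigma_{r+1}\|w_\perp\|^2$. With (4), this gives part (b).

**Part (c).** The projection $\Pi_r$ does not depend on $c$, so take $c=1$. Restrict weights to $(\ker X)^\perp$, where $A$ is invertible. Let $\mathcal U_r=\operatorname{span}\{u_1,\dots,u_r\}$, and write $A=W|A|$ with $W=\sum_iu_iv_i^\top$ orthogonal.

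If $Wx=\zeta x$, then $x^*Ax=\zeta\,x^*|A|x$, so $|\arg\zeta|\le\theta$. As $W$ is normal, $v^\top Wv\ge\cos\theta\,\|v\|^2$ for all real $v$. Since $W\mathcal V_r=\mathcal U_r$, every $v\in\mathcal V_r$ is within distance $\rho\|v\|$ of $\mathcal U_r$.

Given $f$, write $\Pi_rf=Xv$ with $v\in\mathcal V_r$. Put $e=f-Xv$ and $y=X^\top Le=(I-Q_u)X^\top Lf$. Then $y\perp\mathcal U_r$, so $y^\top Ay\le\sigma_{r+1}\|y\|^2$, and (4) gives
$$\|y\|^2=e^\top L^\top Xy\le\sqrt{2\sigma_{r+1}}\,\|y\|\|e\|.$$
Next let $u=(A_r^\dagger)^\top v$. Then $A^\top u=v$ and $u^\top Au\le\|v\|^2/\sigma_r$, so
$$\|v\|^2=(Xv)^\top L^\top Xu\le\sqrt{2/\sigma_r}\,\|v\|\|Xv\|.$$
Because $e=Le+\rho Te$,
$$|(Xv)^\top e|\le|v^\top y|+\rho\|Xv\|\|e\|\le\rho\|v\|\|y\|+\rho\|Xv\|\|e\|\le\tilde\rho\,\|Xv\|\|e\|.$$
Thus $\|f\|^2=\|e+Xv\|^2\ge(1-\tilde\rho^2)\|e\|^2$. ∎

## B Proof of Theorem 2

In this appendix, $X$ and $Z$ have rows $x_k^\top/\sqrt t$ and $z_k^\top/\sqrt t$ for $0\le k<t$. Let $P$ be the $t\times t$ shift, with $P_{k,k+1}=1$ and zeros elsewhere, and define $L$ from it as before. Since $\|P\|\le1$, representation (1) still holds. Also $Z=(I-\gamma\lambda P^\top)^{-1}X$, so
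$$A_t=Z^\top(I-\gamma P)X=X^\top LX.$$
Appendix A therefore applies to $A_t$. Write $\hat w=Gb_t$.

Define $f_k=V^\pi(s_k)/\sqrt t$ and $g_k=\gamma^{t-k}V^\pi(s_t)/\sqrt t$. Entry $k$ of $(I-\gamma P)(f-g)$ is $(V^\pi(s_k)-\gamma V^\pi(s_{k+1}))/\sqrt t$. Hence $b_t=X^\top L(f-g)+\zeta$ with $\zeta=\frac1t\sum_kz_k\xi_k$, and
$$f-X\hat w=(I-XGX^\top L)(f-g)+g-XG\zeta.$$

Apply (7) to the first term, using $\|f-g-Xw\|\le\|f-Xw\|+\|g\|$. This produces the minimum in the theorem. Since $\|g\|\le\gamma V_{\max}/\sqrt{t(1-\gamma^2)}$ and $\rho\le\gamma$, the two contributions of $g$ total at most
$$\frac{(1+\sqrt2)\gamma V_{\max}}{(1-\eta)(1-\gamma^2)\sqrt t}\le\frac{2V_{\max}}{(1-\eta)(1-\gamma)\sqrt t}.$$

It remains to bound $XG\zeta$. Lemma 1 with $B=(2H_t)^{1/2}$ gives
$$\|H_t^{1/2}GH_t^{1/2}\|\le\frac{1+\sqrt2}{2(1-\eta)}.$$
For $x=Gy$ we have $x^\top H_tx\le\|x\|\|y\|+\eta\tau\|x\|^2\le(1+\eta)\|y\|^2/\tau$. Together, these bounds yield
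$$\|H_t^{1/2}G(H_t+\tau I)^{1/2}\|^2\le\frac{(1+\sqrt2)^2}{4(1-\eta)^2}+1+\eta\le\frac4{(1-\eta)^2}.$$
Put $\mu=(1-\gamma)(1-\gamma\lambda)$. By (4) and the formula for $Z$, we have $H_t\succeq X^\top X/h\succeq\mu Z^\top Z$. Therefore
$$\|XG\zeta\|^2\le\frac{4h}{(1-\eta)^2}\,\zeta^\top(\mu Z^\top Z+\tau_0I)^{-1}\zeta.\tag{9}$$

We now use Theorem 1 of Abbasi-Yadkori et al. [2011]. It states that for predictable $z_k$, conditionally $\varsigma$-sub-Gaussian $\xi_k$ and fixed $a>0$, with probability at least $1-\delta$ the sum $m=\sum_kz_k\xi_k$ satisfies
$$m^\top\Big(aI+\sum_kz_kz_k^\top\Big)^{-1}m\le\varsigma^2\Big[\log\det\Big(I+a^{-1}\sum_kz_kz_k^\top\Big)+2\log(1/\delta)\Big].$$
With $a=t\tau_0/\mu$, the quadratic form in (9) is at most $\varsigma^2(d_0+2\log(1/\delta))/(t\mu)$. This event does not involve $\hat A$, $\tau$ or $\eta$. Since $h/\mu=(1-\gamma)^{-2}$, the theorem follows. ∎

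## C Proof of Theorem 3

The upper bound is Theorem 1(a). For the lower bound, we first convert triangular matrices into Markov chains. Let $E_{\mathcal I}$ denote the projection onto the coordinates in $\mathcal I$.

**Lemma 3.** *Let $M$ and $Y$ be real $d\times d$ matrices, with $\|I-M\|<\rho$ and $Y$ invertible. Suppose $F=Y^\top MY$ is block lower triangular, and each diagonal block is a positive multiple of an orthogonal matrix. Then, for every $\mathcal I$,*
$$\sup K_{\mathcal I}\ge\|I-YE_{\mathcal I}Y^{-1}\|^2,$$
*where the supremum is over deterministic cycles with $d$ features for which $A$ has distinct positive singular values.*

*Proof.* Rescaling the columns of $Y$ does not change $YE_{\mathcal I}Y^{-1}$, so we may assume the diagonal blocks are orthogonal. Then $F=\Omega e^N$, where $\Omega$ is block diagonal and orthogonal, and $N$ is strictly block lower triangular. Here $N$ is given by the terminating series for $\log(\Omega^{-1}F)$.

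Let $\Lambda$ equal $\varepsilon^kI$ on block $k$, and put
$$W=\Omega\exp\big(\Lambda N\Lambda^{-1}-\Lambda^{-1}N^\top\Lambda\big).$$
The exponent is skew-symmetric, so $W$ is orthogonal. As $\varepsilon\to0$,
$$\Lambda^{-1}W\Lambda=\Omega\exp\big(N-\Lambda^{-2}N^\top\Lambda^2\big)\longrightarrow F.$$
Fix $\varepsilon<1$ so small that $M'=Y^{-\top}\Lambda^{-1}W\Lambda Y^{-1}$ satisfies $\|I-M'\|<\rho$. Keeping $W$ fixed, perturb the diagonal of $\Lambda$ so that it strictly decreases and this inequality persists. Then $M'=I-\rho T'$ with $\|T'\|<1$.

For $X'=Y\Lambda$ we have $X'^\top M'X'=W\Lambda^2$. This matrix has distinct singular values, and its right singular vectors are the coordinate vectors, in order.

We now realize $T'$ on a cycle. It is the upper left block of the orthogonal matrix [Halmos, 1950]
$$O=\begin{pmatrix}T'&(I-T'T'^\top)^{1/2}\\(I-T'^\top T')^{1/2}&-T'^\top\end{pmatrix}.$$
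The matrix $O\oplus O$ is an orthogonal sum of plane rotations with angles in $[0,\pi]$. On the deterministic $n$-cycle, the operator $T_n$ from (1) acts by rotations on the real Fourier planes. Its angles become dense in $[0,\pi]$ as $n\to\infty$, because $z\mapsto(z-\gamma\lambda)/(1-\gamma\lambda z)$ is a homeomorphism of the unit circle. Matching the planes of $O\oplus O$ with distinct Fourier planes gives isometries $\Phi_n:\mathbb R^d\to\mathbb R^n$ with $\Phi_n^\top T_n\Phi_n\to T'$.

Use the features $X_n=\Phi_nX'$. Their LSTD matrices converge to $cW\Lambda^2$, so the orthogonal projections $Q_n$ onto $\mathcal V_{\mathcal I}$ converge to $E_{\mathcal I}$. The value function $X_nw$ is estimated by $X_nQ_nw$. Hence, for every $w\ne0$,
$$K_{\mathcal I}\ge\frac{\|X'(I-Q_n)w\|^2}{\|X'w\|^2}\longrightarrow\frac{\|Y(I-E_{\mathcal I})\Lambda w\|^2}{\|Y\Lambda w\|^2}.$$
Maximizing over $w$ proves the lemma. ∎

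**The case $1-\rho^2<1/5$.** Take
$$M_0=\begin{pmatrix}1&2&0&0\\-2&1&0&0\\0&0&2&2\\0&0&-2&1\end{pmatrix},\qquad Y_0=\begin{pmatrix}2&-2&2&-6\\1&1&1&3\\-1&1&1&5\\1&1&1&-5\end{pmatrix}.$$
Direct multiplication gives
$$Y_0^\top M_0Y_0=8\begin{pmatrix}1&0&0&0\\-1&1&-1&0\\1&1&1&0\\-6&5&-1&15\end{pmatrix}.$$
This has the form required by Lemma 3, with blocks of sizes $1,2,1$.

For $0<a<1/5$, put $a'=2/3-a$ and
$$C=\operatorname{diag}(1/a,\,1/a,\,2/a',\,1/a'),\qquad M=C^{-1/2}M_0C^{-1/2},\qquad Y=C^{1/2}Y_0.$$
The two blocks of $M$ are scaled rotations, so
$$\|I-M\|^2=\max\{(1-a)^2+4a^2,\ (1-a')^2+2a'^2\}=1-2a+5a^2.$$

Let $\mathcal I=\{1,2\}$ and $x=(0,0,1,2)^\top=\frac14Y_0(-3,3,3,-1)^\top$. Then
$$e=(I-Y_0E_{\mathcal I}Y_0^{-1})x=(3,0,-\tfrac12,2)^\top.$$
Consequently,
$$\|I-YE_{\mathcal I}Y^{-1}\|^2\ge\frac{e^\top Ce}{x^\top Cx}=\frac{9/a+9/(2a')}{6/a'}=\frac1a-\frac34.$$
Let $a_0\in(0,1/5)$ solve $2a_0-5a_0^2=1-\rho^2$. Lemma 3 applies for every $a\in(a_0,1/5)$. Letting $a\downarrow a_0$ gives
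$$K^*\ge\frac1{a_0}-\frac34=\frac2{1-\rho^2}-\frac5{2-5a_0}-\frac34\ge\frac2{1-\rho^2}-6.$$

**The case $1-\rho^2\ge1/5$.** For $0<\phi<\theta$, let $M$ be $\cos\phi$ times the plane rotation by $\phi$, and let $Y=[\,e_1,\ M^{-1}e_2\,]$. Then $\|I-M\|=\sin\phi<\rho$, and $Y^\top MY$ is lower triangular with positive diagonal. The columns of $Y$ meet at angle $\pi/2-\phi$, so $\|I-YE_{\{1\}}Y^{-1}\|=1/\cos\phi$. Letting $\phi\uparrow\theta$ in Lemma 3 gives
$$K^*\ge\frac1{1-\rho^2}\ge\frac2{1-\rho^2}-5.\qquad∎$$

## D Proof of Theorem 4

Put $\alpha=2\theta/\pi\in(0,1)$, so that the claimed order is $r^{2\alpha}$. As before, we may take $c=1$.

**Upper bound.** Let $n_1>\dots>n_m$ be the integers for which $[4^{n_k},4^{n_k+1})$ contains a retained singular value. Thus $m\le r$. We claim that every real $x\in\mathcal V_{\mathcal I}$ with $x^\top|A|x=1$ satisfies
$$x^\top Ax\le\frac{4e}\rho(2m)^\alpha.\tag{10}$$

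Split $x=\sum_kx_k$ according to these intervals. Put $\nu_k^2=x_k^\top|A|x_k$, so that $\sum_k\nu_k^2=1$, and put $a_{kl}=x_k^\top Ax_l$. For $l\ge k$,
$$|a_{kl}|\le\|x_k\|\|Ax_l\|\le2^{1+n_l-n_k}\nu_k\nu_l\le2^{1-(l-k)}\nu_k\nu_l.$$
Hence $\sum_{l\ge k}|a_{kl}|\le4$. Consider the polynomial
$$q(z)=\frac4\rho+\sum_{k>l}a_{kl}z^{k-l},$$
of degree at most $m-1$. With $x(\omega)=\sum_ke^{-ik\omega}x_k$,
$$q(e^{i\omega})=x(\omega)^*Ax(\omega)+\Big(\frac4\rho-\sum_{l\ge k}a_{kl}e^{i(k-l)\omega}\Big).$$
Both summands lie in the convex cone $\mathcal S$. Taking $\omega=0$ shows that $x^\top Ax\le q(1)$. By the Poisson formula, $q$ maps the unit disc into $\mathcal S$. Since $q$ is either constant or an open map, it sends the open disc into the interior of $\mathcal S$.

The function $(q/q(0))^{1/\alpha}$ is therefore analytic, has positive real part, and equals 1 at the origin. Schwarz's lemma gives
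$$|q(z)|\le\frac4\rho\left(\frac{1+|z|}{1-|z|}\right)^\alpha.$$
If $m=1$, then $q$ is constant and (10) is immediate. Otherwise put $s=1-1/m$. The maximum principle for $q(z)/z^{m-1}$ on $|z|\ge s$ gives $|q(1)|\le s^{-(m-1)}\max_{|z|=s}|q(z)|$. Since $s^{-(m-1)}\le e$, this proves (10).

The same argument applies to $A^\top$ and the left singular vectors. Let $U_{\mathcal I},\Sigma_{\mathcal I},V_{\mathcal I}$ collect the retained triplets. By (4) and (10),
$$\|\Pi_{\mathcal I}\|\le\|XV_{\mathcal I}\Sigma_{\mathcal I}^{-1/2}\|\,\|L^\top XU_{\mathcal I}\Sigma_{\mathcal I}^{-1/2}\|\le\sqrt{\frac2{1-\rho}}\;\frac{4e}\rho(2m)^\alpha.$$
The upper bound follows from $K_{\mathcal I}\le(1+\|\Pi_{\mathcal I}\|)^2$.

**Lower bound.** The construction uses the power weights behind the conditional bases of Babenko [1948]. Combining a Toeplitz matrix with geometric scaling, as happens here through Lemma 3, also underlies McIntosh's [1972] counterexample to Kato's square root problem.

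Let $d=2r$, and index coordinates by $0,\dots,d-1$. The function
$$\varphi(z)=\Big(\frac{1+z}{1-z}\Big)^\alpha=\sum_{j\ge0}\varphi_jz^j$$
has real coefficients and $\varphi_0=1$. It lies in the Hardy space $H^1$, because $\alpha<1$. Its boundary values are $|\cot(\omega/2)|^\alpha e^{\pm i\theta}$ on the upper and lower half circles.

Let $F=(\varphi_{k-l})$, with $\varphi_j=0$ for $j<0$. This matrix is lower triangular with unit diagonal. Writing $p_x(\omega)=\sum_kx_ke^{ik\omega}$, we have
$$y^*Fx=\frac1{2\pi}\int_{-\pi}^\pi\varphi(e^{i\omega})\,p_x\overline{p_y}\,d\omega.$$
Define a real positive definite matrix $C$ by
$$y^*Cx=\frac1{2\pi\cos\theta}\int_{-\pi}^\pi|\cot(\omega/2)|^\alpha\,p_x\overline{p_y}\,d\omega.$$
Since $|1-\cos\theta\,e^{\pm i\theta}|=\rho$, the Cauchy–Schwarz inequality gives
$$|y^*(C-F)x|\le\rho\,(x^*Cx)^{1/2}(y^*Cy)^{1/2}.$$
Equality for nonzero $x,y$ would force $p_y/p_x$ to equal two different constants on the two half circles, which is impossible for polynomials. By compactness, $M=C^{-1/2}FC^{-1/2}$ satisfies $\|I-M\|<\rho$. Lemma 3 applies with $Y=C^{1/2}$.

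Let $\mathcal I$ consist of the $r$ even indices, and take $x_k=(-1)^k$. Then $(2E_{\mathcal I}-I)x=\mathbf 1$. Below, implied constants depend only on $\rho$. Integrating over $|\omega|\le1/d$ gives
$$\mathbf 1^\top C\mathbf 1\gtrsim d^{-1}\cdot d^2\cdot d^\alpha=d^{1+\alpha}.$$
Shifting $\omega$ by $\pi$ gives
$$x^\top Cx\lesssim\int_0^\pi\tan^\alpha(\omega/2)\,\min(d^2,\omega^{-2})\,d\omega\lesssim d^{1-\alpha}.$$
Thus $\Pi=YE_{\mathcal I}Y^{-1}$ satisfies $\|2\Pi-I\|\gtrsim d^\alpha$. As $I-\Pi$ is a nonzero projection,
$$\|2\Pi-I\|\le1+2\|I-\Pi\|\le3\|I-\Pi\|.$$
Lemma 3 now gives $\sup K_{\mathcal I}\gtrsim r^{2\alpha}$. ∎
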